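# Intrinsic Holographic Features of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The holographic features of a network are the derivatives of its output with respect to its weights. Very different networks can compute the same function, so we ask which features belong to the function itself, in the sense that they are linear combinations of the features of *every* relu network computing it. We determine this space exactly. It is spanned by the rescalings of the inputs and by the derivations of the real field, applied to the coefficients of the function.

Consequently, for almost all weights, all of a network's features can be recovered linearly from any other implementation of its function, whatever the architecture. For rational weights and $d$ inputs, at most $d+1$ dimensions are common to all implementations. We also locate the transition: for a fixed architecture with random $b$-bit weights, losing the remaining features takes an implementation with $\Theta(\sqrt b)$ edges.

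## 1 INTRODUCTION

Zinkevich, Davies and Schuurmans [20] proposed to regard the partial derivatives of a network as its features. They showed that a stationary network is calibrated on these features, and that a linear model on the features of one ordered cut reproduces the network. Their results compare different cuts of one network. If a network is replaced by another with the same predictions, which of its features are still available?

The closest work concerns identifiability. A generic tanh network is determined by its function up to simple symmetries [4]. For relu networks this fails once the architecture may change [18]. Within a fixed layered architecture, a line of work [13, 14, 7] led to the theorem of Grillo and Montúfar [8] that an open set of parameters is identifiable when all input and hidden widths are at least two. They also show that an open set of parameters cannot be imitated by shallower networks with generic weights. Theiss et al. [16] describe the activations that persist among symmetry-equivalent networks with one hidden layer. Grigsby et al. [6] study the dimension of the span of the derivatives, and show that it can differ between networks computing the same function.

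In this paper we compare a network with all of its implementations at once. They may have any depth and width, and arbitrarily special weights. We obtain a formula for the shared features of every function (Theorem 10). Its generic case covers almost all weights of every architecture, identifiable or not (Corollary 11). We then give matching size bounds at finite precision (Theorem 12) and treat approximate imitation (Theorem 13).

Several techniques are borrowed. Comparing differentials over a generic value is an idea from Connelly's work on rigidity [2]. Enforcing arithmetic by geometric constraints goes back to von Staudt and Mnëv [12]. We use bit extraction [1] through a tent map [15], and a counting argument in the spirit of [5]. Bit extraction also underlies the square root in the memorization bounds of [17].

## 2 FEATURES AND FUNCTIONS

Activations do not belong to the function, even for typical weights. Let $\ell_1,\ell_2$ be affine functions with independent gradients. Then

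$$relu(\ell_1)+relu(\ell_2)=relu(\ell_1+\ell_2)+relu\big(\ell_2+relu(\ell_1-\ell_2)-relu(\ell_1+\ell_2)\big).$$

A combination of the activations on the right that bends along $\ell_1=0$ also bends along $\ell_2=0$. No linear probe of the second network can therefore recover $relu(\ell_1)$.

Derivatives behave differently. Consider

$$F(x)=relu(x)+t\cdot relu(x-1),\qquad t\ne0 .$$

The two-unit network for $F$ has $relu(x)$ among its features. Theorem 10 will show that *every* network for $F$ has $relu(x)$ in the span of its features if and only if $t$ is transcendental. Informally, a network can exploit a polynomial equation satisfied by $t$. If there is none, its method of computing $F$ must also accommodate a first-order change in $t$.

## 3 FORMALISM

### 3.1 NETWORKS AND HOLOGRAMS

Fix a nonempty open set $X\subseteq\mathbf R^d$, and put $x_0=1$. Following [20], a **network** $N=(G,w)$ is a finite directed acyclic graph with a free real weight on each edge. It has input vertices $x_0,\dots,x_d$, which have no incoming edges, and one linear output vertex. Every other vertex applies $relu$ or the identity to its **preactivation**, the weighted sum of its predecessors. We write $M_w(x)$ for the output. The network **computes** $F$ if $M_w=F$ on $X$.

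**Definition 1** *The network $N$ is **total** if, for almost every $x\in X$, the map $u\mapsto M_u(x)$ is differentiable at $w$. Its **hologram** $H(N)$ is then the span of the features $f_e=\partial M_w/\partial w_e$ over all edges $e$. Functions that agree almost everywhere on $X$ are identified.*

The hologram contains the linear models that [20] associates with each cut.

**Lemma 2** *For each graph $G$ there is a nonzero integer polynomial $W_G$ such that $(G,w)$ is total whenever $W_G(w)\neq0$.*

**Definition 3** *The space $I(F)$ of **intrinsic features** of $F$ is the intersection of $H(N)$ over all total networks $N$ that compute $F$.*

Arguments longer than a few lines are deferred to the appendices.

### 3.2 DERIVATIONS

A **derivation** is an additive map $D$ with $D(aa')=aDa'+a'Da$. We use the following standard properties [10, Chapter VIII].

**Fact 4** *A derivation satisfies $D(P(w))=\sum_j\partial_jP(w)\,Dw_j$ for every rational polynomial $P$. Derivations from a subfield of $\mathbf R$ into $\mathbf R$ correspond bijectively to assignments of real values to a transcendence basis over $\mathbf Q$, and each extends to all of $\mathbf R$. The same holds with $\mathbf C$ in place of $\mathbf R$.*

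Near almost every point, a function computed by a network has the form $F(x)=\sum_{i=0}^d a_i(x)x_i$ with each $a_i$ locally constant. The finitely many values of the $a_i$ are the **coefficients** of $F$.

**Definition 5** *For a derivation $D:\mathbf R\to\mathbf R$, put $(DF)(x)=\sum_i D(a_i(x))\,x_i$. Define*

$$\mathrm{Der}(F)=\{DF: D\text{ a derivation}\},\qquad \mathrm{Scal}(F)=\mathrm{span}\{a_i(x)x_i:0\le i\le d\}.$$

By Fact 4, $\mathrm{Der}(F)$ is a real vector space whose dimension is the transcendence degree of the field generated by the coefficients. The space $\mathrm{Scal}(F)$ records the effect of rescaling each input, including the bias input.

## 4 INTRINSIC FEATURES

Both spaces are present in every implementation.

**Lemma 6** *If a total network $N=(G,w)$ computes $F$, then $\mathrm{Scal}(F)\subseteq H(N)$, and every derivation $D$ satisfies*

$$DF=\sum_e (Dw_e)\,f_e. \tag{1}$$

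The main work is to show that nothing else is. We do this with a network that checks arithmetic identities among its own weights. Finitely many identities are enough.

**Definition 7** *A **presentation** of a finite set $A_0\subset(0,\infty)$ consists of a finite set $A\subset(0,\infty)$ containing $A_0\cup\{1\}$ and a finite list $\mathcal R$ of true identities*

$$aa'+\sum_{c\in J}c=a''\qquad(a,a',a''\in A,\ J\subseteq A)$$

*with the following property. If $D:A\to\mathbf R$ satisfies*

$$aDa'+a'Da+\sum_{c\in J}Dc=Da'' \tag{2}$$

*for each listed identity, then $D$ agrees on $A_0$ with a derivation of $\mathbf R$. The **size** of the presentation is $|A|+|\mathcal R|$.*

**Lemma 8** *Every finite set of positive reals has a presentation. A set of $k\ge1$ positive rationals with numerators and denominators below $2^{n^2}$ has one of size $O(kn)$.*

**Lemma 9** *Let $N=(G,w)$ be total and compute $F$. Suppose the absolute values of the nonzero coefficients of $F$ have a presentation of size $s$. Then some total network $N^*$ with at most $C_G\,s$ edges computes $F$ and satisfies*

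$$H(N)\cap H(N^*)\subseteq \mathrm{Der}(F)+\mathrm{Scal}(F).$$

*The constant $C_G$ depends only on $G$.*

Lemmas 6, 8 and 9 together give our main result.

**Theorem 10** *If a total network $N$ computes $F$, then*

$$I(F)=\mathrm{Der}(F)+\mathrm{Scal}(F).$$

*Moreover, $I(F)=H(N)\cap H(N^*)$ for a single total network $N^*$ computing $F$.*

Every function computed by a network is computed by a total one (Lemma 15), so the formula covers all such functions.

**Corollary 11** *Let $N=(G,w)$ compute $F$.*

1. *Suppose the weights are algebraically independent over $\mathbf Q$, as they are for almost all $w$. Then $N$ is total and $I(F)=\mathrm{Der}(F)=H(N)$. Thus $H(N)\subseteq H(N')$ for every total network $N'$ computing $F$.*
2. *Suppose the weights are algebraic numbers. Then $I(F)=\mathrm{Scal}(F)$, which has dimension at most $d+1$.*

For the first part, apply Lemma 2, and use (1) with a derivation that sends $w_e$ to $1$ and the other weights to $0$. For the second, note that derivations vanish on algebraic numbers.

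In particular, two networks that each have algebraically independent weights, and that compute the same function, have the same hologram.

## 5 FINITE PRECISION

Weights stored in a computer are rational, so the second part of Corollary 11 applies to them. Nevertheless, the conclusion of the first part survives up to a size set by the precision.

**Theorem 12** *For each graph $G$ there are constants $c,C>0$ with the following property. For $b\geq1$, draw the weights of $N=(G,w)$ independently and uniformly from $2^{-b}\mathbf Z\cap[-1,1]$, and let $F$ be the function computed.*

1. *With probability at least $1-C2^{-b/2}$, $N$ is total and $H(N)\subseteq H(N')$ for every total network $N'$ that computes $F$ with at most $c\sqrt b$ edges. The weights of $N'$ may be arbitrary reals.*
2. *Whenever $N$ is total, some total network $N^*$ with at most $C\sqrt b$ edges computes $F$ and satisfies $H(N)\cap H(N^*)=\mathrm{Scal}(F)$.*

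So, outside an event of exponentially small probability, if $\dim H(N)>d+1$ then the smallest implementation that loses a feature has $\Theta(\sqrt b)$ edges. Losing every non-intrinsic feature costs only a constant factor more than losing one.

## 6 OTHER ARCHITECTURES

The proof of (1) also applies to a network that is not total, if its features are computed by backpropagation with $relu'(0)\in\{0,1\}$. Tied weights have equal values of $Dw_e$, and frozen rational weights have $Dw_e=0$. The network $N'$ in Corollary 11(1) may therefore also be convolutional or residual.

On a finite data set, the generic statement extends further and tolerates approximation. Identify a model family with its map from parameters to predictions on $m$ fixed inputs. We require this map to be definable in an o-minimal structure on the real field [3]. By [19], this includes models built from arithmetic, relu, tanh and softmax.

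**Theorem 13** *Let $\Psi:\mathbf R^p\to\mathbf R^m$ and $\Phi:\mathbf R^n\to\mathbf R^m$ be definable in the same o-minimal structure. For almost every $w$ there is $C<\infty$ such that, for every parameter $e$ of $\Psi$ and every $u$ at which $\Phi$ is differentiable,*

$$\mathrm{dist}\big(\partial_e\Psi(w),\ \mathrm{im}\,d\Phi(u)\big)\le C\,\|\Phi(u)-\Psi(w)\|.$$

No bound on $u$ is assumed. The constant depends on $w$, the two families and the data, and we do not estimate it.

This transfers calibration between architectures. If $u$ is stationary for one of the losses in [20], its residual vector $r$ is orthogonal to $\mathrm{im}\,d\Phi(u)$. Its calibration error on the other model's feature $\partial_e\Psi(w)$ is then at most $C\|r\|\|\Phi(u)-\Psi(w)\|$.

## 7 CONCLUSION

We have determined the features shared by all relu implementations of a function. For almost all weights they make up the entire hologram, a property that activations lack. Features can be lost only through algebraic relations among the weights, and for random $b$-bit weights it takes $\Theta(\sqrt b)$ edges to exploit them.

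Our containment results include fully connected layered networks. The network $N^*$, however, uses sparse connections and identity vertices, as the formalism of [20] allows. If only fully connected implementations are admitted, the shared space can be larger, since an output bias always supplies the constant feature. We leave its description for non-generic functions open.

## A PATTERNS AND CELLS

A **pattern** $\sigma$ is a set of relu vertices. Replace the relus in $\sigma$ by the identity and the others by zero. With weights $u$, the output becomes

$$P_\sigma(u,x)=\sum_{i=0}^dP_{\sigma,i}(u)\,x_i .$$

Here $P_{\sigma,i}$ is the sum, over surviving paths from input $i$ to the output, of the product of the weights on the path.

**Lemma 14** *If $(G,w)$ is total, there are open sets $U_\sigma\subseteq X$, covering almost all of $X$, on which $M_w(x)=P_\sigma(w,x)$ and $f_e(x)=\partial_eP_\sigma(w,x)$ for all $e$.*

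We call the nonempty $U_\sigma$ **cells**. They may overlap.

**Proof.** Fix an $x$ at which the output is differentiable in the weights, and fix a direction $v$. Some pattern satisfies $M_{w+tv}(x)=P_\sigma(w+tv,x)$ along a sequence $t\downarrow0$. This pattern has the correct value at $w$ and the correct derivative along $v$.

For each pattern with the correct value, the directions in which it has the correct derivative form a subspace. These finitely many subspaces cover the parameter space, so one of them is the whole space.

The set of $x\in\mathbf R^d$ at which a given pattern has the correct value and gradient is semialgebraic, so it differs from its interior by a null set. Intersect these interiors with $X$. ∎

**Proof of Lemma 2.** Under each pattern, each preactivation is affine in $x$, with coefficients that are integer polynomials in $u$. Let $W_G$ be the product of all such polynomials that are not identically zero.

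If $W_G(w)\ne0$, then for almost every $x$ each of these preactivations is either the zero polynomial or nonzero at $(w,x)$. For such an $x$, let $\sigma$ consist of the relu vertices with positive preactivation. Induction along the graph gives $M_u(x)=P_\sigma(u,x)$ for all $u$ near $w$. ∎

**Proof of Lemma 6.** On a cell $U_\sigma$ we have $a_i=P_{\sigma,i}(w)$. Fact 4 gives $Da_i=\sum_e(Dw_e)\,\partial_eP_{\sigma,i}(w)$. Multiplying by $x_i$ and summing yields (1).

Let $E_i$ be the set of edges leaving input $i$. A path from that input uses exactly one edge of $E_i$, and a path from another input uses none. Hence $\sum_{e\in E_i}w_ef_e=a_ix_i$ on every cell. ∎

## B PRESENTATIONS

**Proof of Lemma 8.** We always list $1\cdot1=1$, which forces $D1=0$.

Write the elements of $A_0$ as a vector $z$. The rational polynomials vanishing at $z$ form a finitely generated ideal. Choose generators of the form $P-P'$, where $P$ and $P'$ are nonzero and have nonnegative integer coefficients. Compute each $P(z)$ and $P'(z)$ from $1$ and $z$ by additions and multiplications. Put all the values in $A$ and all the steps in $\mathcal R$.

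If $D$ satisfies (2), induction on the steps gives $D(P(z))=\sum_j\partial_jP(z)Dz_j$, and likewise for $P'$. Since $P(z)=P'(z)$, the functional $Q\mapsto\sum_j\partial_jQ(z)Dz_j$ vanishes on the generators. By the product rule it vanishes on the ideal. It therefore defines a derivation $\mathbf Q[z]\to\mathbf R$. This extends to $\mathbf Q(z)$ by the quotient rule, and to $\mathbf R$ by Fact 4.

For rationals, first list $1\cdot2^j+2^j=2^{j+1}$ for $0\le j<n$. A positive integer below $2^{n^2}$ is reached from its leading bit in at most $n$ steps, each appending at most $n$ bits:

$$2^j\cdot h+\sum_{i\in J}2^i=h',\qquad j\le n,\quad J\subseteq\{0,\dots,j-1\}.$$

List these steps for each numerator $r$ and denominator $q$, and list $(r/q)\cdot q=r$. This takes $O(kn)$ values and identities. Equation (2) forces $D$ to vanish on each value in turn, so $D$ agrees with the zero derivation. ∎

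## C THE SECOND NETWORK

Call a network **regular** if, for almost every $x\in\mathbf R^d$, none of its relu preactivations is zero. Regular networks are total. Throughout this appendix, $F$ denotes $M_w$ on all of $\mathbf R^d$.

### C.1 PATCHING

**Lemma 15** *$F$ is computed on $\mathbf R^d$ by a regular network $N_0$ whose size is bounded in terms of $G$ alone.*

**Proof.** Let $\ell_1,\dots,\ell_k$ be the distinct affine pieces of $F$. Their number is at most the number of patterns. The function $h=\sum_{i<j}|\ell_i-\ell_j|$ is convex. So is $F+h$: along any line, wherever the slope of $F$ changes by $\Delta$, the slope of $h$ rises by at least $2|\Delta|$.

Thus $F$ is a difference of two maxima, each of at most $k2^{k^2}$ distinct affine functions. Compute a maximum of distinct affine functions $g_1,g_2,\dots$ by $m_1=g_1$ and $m_j=m_{j-1}+relu(g_j-m_{j-1})$. A preactivation vanishes only where two of the $g_j$ agree, which is a null set. ∎

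The next lemma lets us design a network near finitely many points and ignore the rest of the domain. We write $|S|$ for the number of edges of $S$, and also use $S$ for its output.

**Lemma 16** *Suppose a network $S$ equals $F$ near distinct points $x^1,\dots,x^T$, and none of its relu preactivations vanishes at these points. Then a regular network $N^*$ with $|N_0|+O(|S|+dT)$ edges computes $F$ and has the following property. Every element of $H(N^*)$ agrees near these points with one linear combination of the features of $S$, the same at all $T$ points.*

**Proof.** Choose $r>0$ so that the $\ell^1$ balls of radius $2r$ about the points are disjoint, and so that on these balls $S=F$ and no relu preactivation of $S$ vanishes. Using $|z|=relu(z)+relu(-z)$, compute

$$\rho(x)=r-\sum_t relu\big(2r-\|x-x^t\|_1\big),\qquad \eta=relu(\rho),\qquad\zeta=relu(-\rho).$$

This takes $O(dT)$ edges and is regular. The set $V=\{\rho<0\}$ is the union of the open balls of radius $r$, and $\eta>0$ almost everywhere off $V$.

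For any measurable $z$, the sets $\{z+\tau\eta=0,\ \eta>0\}$ are disjoint for different $\tau$. All but countably many are therefore null. Add an edge from $\eta$ to each relu vertex of $S$, in topological order, choosing its weight so that the new preactivation is nonzero almost everywhere off $V$. The resulting network $S'$ is regular and has the same preactivations as $S$ on $V$.

In the same way, choose $\tau$ so that $z=N_0-S'-\tau\eta$ is nonzero almost everywhere off $V$. Define

$$N^*=S'+\tau\eta+relu(z-\zeta)-relu(-z-\zeta).$$

Off $V$ we have $\zeta=0$, so the output is $N_0=F$. On $V$ we have $\eta=z=0<\zeta$, so the output is $S=F$. The last two preactivations are nonzero almost everywhere, so $N^*$ is regular.

For $x\in V$, the vertex $\eta$ and the last two relus have strictly negative preactivations. They stay at zero under small changes of the weights. The output then depends only on the weights of $S$, exactly as it does in $S$. ∎

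### C.2 SWITCHES

**Lemma 17** *Prescribe $s$ signs at each of the distinct points $x^1,\dots,x^T$. With $O(d+T+s)$ edges one can compute functions $\kappa_j$ and $c_j=relu(\kappa_j)$, for $j\le s$, such that every $\kappa_j(x^t)$ has its prescribed sign and no relu preactivation vanishes at any $x^t$.*

**Proof.** Set $\kappa_{j+1}=4c_j-2\kappa_j-1=2|\kappa_j|-1$. Every sign sequence arises from some value of $\kappa_1$: start from $\kappa_s=\pm1/2$ and solve backwards by $\kappa_j=\pm(\kappa_{j+1}+1)/2$. All these values lie in $(-1,1)\setminus\{0\}$.

It remains to interpolate $T$ values of $\kappa_1$. Choose a linear form $\pi$ that separates the points. After relabeling, choose thresholds $\theta_1<\pi(x^1)<\theta_2<\dots<\theta_T<\pi(x^T)$. The matrix with entries $relu(\pi(x^t)-\theta_j)$ is triangular with nonzero diagonal. So a combination of these $T$ relus takes any required values. ∎

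A **switch** is a relu vertex whose preactivation is a *signal* minus $Kc_j$, with a separate index $j$ for each switch. A **test** consists of a point and a set of switches declared open there. We prescribe $\kappa_j<0$ at that point for open switches, and $\kappa_j>0$ for the others.

In our construction, open switches have positive signals, and all signals at test points are bounded independently of $K$. For large $K$, therefore, near each test point the open switches pass their signals and the others output zero. This remains true under small changes of all weights, so the weights used to control the switches contribute no features there.

### C.3 PROOF OF LEMMA 9

Let $U_1,\dots,U_k$ be the cells of $N$, and let $F_q$ be the affine function equal to $F$ on $U_q$. Pick distinct points $x^q\in U_q$, and a bounded open box $B\subseteq U_1$ that meets no coordinate hyperplane. Choose signs so that $y_i=\pm x_i$ is positive on $B$, with $y_0=1$. Write $F_q=\sum_i a_{qi}y_i$.

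Choose a constant $L>0$ such that each $F_q+L$ is positive on $B$ and at $x^q$. Put

$$h_q=L+\sum_{i:\,a_{qi}>0}a_{qi}y_i=(F_q+L)+\sum_{i:\,a_{qi}<0}|a_{qi}|y_i. \tag{3}$$

Let $(A,\mathcal R)$ be the presentation. Let $\Lambda$ consist of the constant functions with values in $A\cup\{L\}$, the $y_i$, the nonzero $|a_{qi}|y_i$, the $F_q+L$ and the $h_q$. All are positive on $B$. We list the following identities:

1. $1\cdot\ell=\ell$ for $\ell\in\Lambda$;
2. $a\cdot1=a$ for $a\in A$;
3. the identities in $\mathcal R$;
4. $|a_{qi}|\cdot y_i=(|a_{qi}|y_i)$ for $a_{qi}\ne0$;
5. the two expressions for each $h_q$ in (3), with multiplier $1$ on the first term.

Each has the form

$$a\ell+\sum_{\ell'\in J}\ell'=\ell'',\qquad a\in A,\quad \ell,\ell''\in\Lambda,\quad J\subseteq\Lambda. \tag{4}$$

**The network $S$.** For each $\ell\in\Lambda$, make three switches $\alpha_\ell,\beta_\ell,\gamma_\ell$ with signal $\ell$. Connect each only to those inputs on which $\ell$ has a nonzero coefficient. One identity vertex computes $\Sigma=\sum_\ell\alpha_\ell$. For each $a\in A$, make a switch $\mu_a$ with signal $a\Sigma$. Make two spare switches $\omega,\omega'$ with signals $F_1+L$ and $L$. The output is

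$$S=\sum_a\mu_a+\sum_\ell\beta_\ell-\sum_\ell\gamma_\ell+\omega-\omega'.$$

There are four kinds of test. Each test of the last three kinds uses a new point of $B$.

- (a) At each $x^q$, open $\beta_{F_q+L}$ and $\gamma_L$.
- (b) Open only the spares.
- (c) For each $\ell$, open the spares, $\beta_\ell$ and $\gamma_\ell$.
- (d) For each listed identity (4), open the spares, $\alpha_\ell$, $\mu_a$, $\gamma_{\ell''}$, and the $\beta_{\ell'}$ with $\ell'\in J$.

Open switches have positive signals, and $S=F$ near every test point. Let $N^*$ be the network given by Lemma 16. The number of switches and the number of tests are both $O(|A|+|\mathcal R|+kd)$. Since $k$ and $d$ are bounded in terms of $G$, the size bound follows.

**The common features.** Let $g\in H(N)\cap H(N^*)$. By Lemma 14, $g$ is an affine function $g_q$ on each $U_q$. By Lemma 16, near all the test points $g$ is the derivative of $S$ in a single weight direction $v$. Affine functions that agree near a point are equal, so each test gives an identity between affine functions.

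For a switch fed by the inputs, differentiate the product of its outgoing weight and its signal along $v$. The result is an affine function that does not depend on the test. Denote it by $\dot\alpha_\ell$, $\dot\beta_\ell$ and $-\dot\gamma_\ell$ for the three switches attached to $\ell$. Let $m_a$ be the derivative along $v$ of the product of the two weights on the path from $\Sigma$ through $\mu_a$ to the output.

Test (b) shows that the spares contribute exactly $g_1$. In tests (c) and (d), the other contributions must therefore cancel. Test (c) gives $\dot\beta_\ell=\dot\gamma_\ell$, and we call this function $\delta\ell$. Test (d) gives

$$a\dot\alpha_\ell+m_a\ell+\sum_{\ell'\in J}\delta\ell'=\delta\ell''.$$

Identity 1 yields $\dot\alpha_\ell=\delta\ell-m_1\ell$. Define $Da=m_a-am_1$ for $a\in A$, so that $D1=0$. Every listed identity now satisfies

$$a\,\delta\ell+(Da)\,\ell+\sum_{\ell'\in J}\delta\ell'=\delta\ell''. \tag{5}$$

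The switch $\beta_{y_i}$ reads only one input, so $\delta y_i=\lambda_iy_i$ for some number $\lambda_i$. Identity 2 then gives $\delta a=\lambda_0a+Da$ for $a\in A$. Substitute this into (5) for the identities in $\mathcal R$. The terms in $\lambda_0$ cancel, leaving (2). Hence $D$ agrees on the nonzero $|a_{qi}|$ with a derivation $\hat D$ of $\mathbf R$.

Identity 4 gives $\delta(|a_{qi}|y_i)=(\hat D|a_{qi}|+\lambda_i|a_{qi}|)y_i$. Finally, test (a) and the two identities for $h_q$ give

$$g_q=\delta(F_q+L)-\delta L=\sum_i(\hat Da_{qi}+\lambda_ia_{qi})\,y_i .$$

Neither $\hat D$ nor the $\lambda_i$ depend on $q$. Since $\hat D(-a)=-\hat Da$, the signs in $y_i=\pm x_i$ cancel. Thus $g=\hat DF+\sum_i\lambda_ia_i(x)x_i$ almost everywhere. ∎

## D PROOF OF THEOREM 12

Let $G$ have $p$ edges. All implicit constants depend only on $G$.

**Part 2.** Each coefficient of $F$ is a sum of at most $2^p$ products of at most $p$ weights. It is therefore an integer of absolute value at most $2^{p(b+1)}$, divided by $2^{pb}$. There are $O(1)$ coefficients, so Lemma 8 gives a presentation of size $O(\sqrt b)$. Since $\mathrm{Der}(F)=0$, Lemmas 6 and 9 prove the claim.

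**Part 1.** We use a consequence of the degree bounds in [9]. If a complex variety is defined by $r$ equations of degree at most $\Delta$, and a coordinate projection of it is not Zariski dense, then a nonzero polynomial of degree at most $\Delta^r$ vanishes on that projection.

Suppose that $N$ is total, that a total network $N'=(G',u)$ with $n$ edges computes $F$, and that $f_e\notin H(N')$. Write $P$ and $P'$ for the pattern polynomials of the two graphs. Whenever a cell $U_\sigma$ of $N$ meets a cell $U'_\tau$ of $N'$, we have $P'_{\tau,i}(u)=P_{\sigma,i}(w)$ for all $i$. Over all such triples $(\sigma,\tau,i)$, consider the linear system

$$\nabla P'_{\tau,i}(u)\cdot v=\partial_eP_{\sigma,i}(w).$$

A solution $v\in\mathbf R^n$ would express $f_e$ in the features of $N'$, so there is none. Hence $(0,\dots,0,1)$ is a combination of $n+1$ rows of the augmented matrix, with repetitions allowed. Index these rows by $j$, and let $\nu_j$ be the multipliers. Then

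$$P'_j(u)=P_j(w)\quad(0\le j\le n),\qquad\sum_j\nu_j\nabla P'_j(u)=0,\qquad\sum_j\nu_j\partial_eP_j(w)=1. \tag{6}$$

Regard (6) as $2n+2$ equations of degree at most $\max(n,p)$ in complex unknowns $(w,u,\nu)$.

No solution has algebraically independent $w$. Otherwise, take a derivation of $\mathbf C$ that sends $w_e$ to $1$ and the other coordinates of $w$ to $0$. The first equations give $\nabla P'_j(u)\cdot Du=\partial_eP_j(w)$, and the remaining ones give $0=1$.

The projection of the solution set to $w$ is constructible. If it were Zariski dense, it would contain a nonempty Zariski open set, and hence a point with algebraically independent coordinates. So it lies in the zero set of a nonzero polynomial of degree at most $\max(n,p)^{2n+2}$.

We now count the possible systems (6) with $n\le s$, where $s\ge1$. After isolated hidden vertices are deleted, there are $2^{O(s\log(s+1))}$ graphs $G'$, each with at most $2^{2s}$ patterns. The edge $e$ and the $n+1$ rows can be chosen in $2^{O(s^2)}$ ways.

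Multiply all the corresponding polynomials together with $W_G$. The product is nonzero and has degree at most $2^{C_1s^2}$ for a constant $C_1$. Wherever it does not vanish, $N$ is total and no total implementation with at most $s$ edges loses a feature.

A nonzero polynomial of degree $\Delta$ vanishes on at most a fraction $\Delta/q$ of a grid with $q$ values per coordinate (the Schwartz–Zippel bound). Here $q>2^b$. Taking $s=\sqrt{b/(2C_1)}$ bounds the failure probability by $2^{-b/2}$. The finitely many $b$ with $s<1$ are covered by enlarging $C$. ∎

## E PROOF OF THEOREM 13

We use $C^r$ cell decomposition [3]: for each finite $r$, the domain of a definable map splits into finitely many definable $C^r$ cells on which the map is $C^r$. Closure preserves the dimension of a definable set, and the boundary of a definable set is null.

We also use Loi's theorem [11]. Every finite definable partition of $\mathbf R^m$ has a finite refinement into definable $C^2$ manifolds, called strata, that satisfies Verdier's condition. In particular, for each point $y$ of a stratum $Y$ there is $C_y$ such that

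$$\mathrm{dist}(\xi,T_{y'}Y')\le C_y\|\xi\|\,\|y'-y\| \tag{7}$$

for all $\xi\in T_yY$ and all $y'$ near $y$, where $Y'$ is the stratum containing $y'$. The case $Y'=Y$ follows from $C^2$ smoothness.

Let $\Omega$ be the definable set on which $\Phi$ is differentiable. Call a submanifold $Z\subseteq\mathbf R^m$ **covered** if $T_{\Phi(u)}Z\subseteq\mathrm{im}\,d\Phi(u)$ for all $u\in\Omega\cap\Phi^{-1}(Z)$.

We claim that every definable set splits into finitely many covered definable manifolds. Use induction on dimension, the case of dimension zero being trivial. We may assume that the set is a $C^{n+2}$ cell $Z$. Split $\Omega\cap\Phi^{-1}(Z)$ into $C^{n+2}$ cells on which $\Phi$ is $C^{n+2}$. By Sard's theorem, the critical values of these restrictions, viewed as maps into $Z$, form a null subset of $Z$. This subset is definable, so its closure $Z'$ in $Z$ has smaller dimension than $Z$. The manifold $Z\setminus Z'$ is covered, and the induction hypothesis applies to $Z'$. This proves the claim.

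Apply the claim to $\mathbf R^m$ and refine the partition by Loi's theorem. A submanifold of a covered manifold is covered, so every stratum is covered.

The preimages of the strata under $\Psi$ have null boundaries. For almost every $w$, therefore, $\Psi$ is differentiable at $w$ and maps a neighborhood of $w$ into one stratum $Y$. Put $y=\Psi(w)$. Then $\xi=\partial_e\Psi(w)$ lies in $T_yY$.

Choose $\varepsilon>0$ so that (7) holds for $\|y'-y\|<\varepsilon$, and let $y'=\Phi(u)$ with $u\in\Omega$. If $\|y'-y\|<\varepsilon$, the bound follows from (7) because $Y'$ is covered. Otherwise the distance in question is at most $\|\xi\|\le\varepsilon^{-1}\|\xi\|\,\|y'-y\|$. ∎
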